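\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\e}{\textup{e}}
\renewcommand{\i}{\textup{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\spS}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The exponential rate of the condition number of matrices in Galerkin methods with B-splines and GB-splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exponential growth, in the degree $p$, of the condition numbers of isogeometric Galerkin matrices, for splines of maximal smoothness on $n$ equal elements with open knots. We treat polynomial B-splines, and hyperbolic and trigonometric GB-splines with bounded phase per element (bounded by a constant less than $\pi$ in the trigonometric case). For large $p$ and all $n\ge2$ the mass matrix satisfies $\log\kappa_2=2p\log\rho(n/p)+O(\log p+p/n)$, where $\rho$ is explicit and is the same for all these splines. For $n\ge p\log p$ its condition number is $(2.8699\ldots)^p$ up to a power of $p$. This is exponentially larger than the value $(\pi/2)^{2p}$ given by the spectral symbol, and than the value $\e^p$ suggested by experiments. For coercive second order Dirichlet problems on the $d$-dimensional cube the condition number is $n^2+\rho(n/p)^{2dp}$, with the same logarithmic error.
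\end{abstract}

\section{Introduction}

Consider the Galerkin method with splines of degree $p$ and smoothness $C^{p-1}$ on $n$ equal elements, in the B-spline basis with open knots. Let $M_{n,p}$ be the normalized mass matrix and $A_{n,p}$ the matrix of a second order elliptic problem. The estimates
\[
\lambda_{\min}(M_{n,p})\ge C_p,\qquad \kappa_2(A_{n,p})\le\alpha_p n^2
\]
are given in \cite{GMPSS} for polynomial B-splines, and in \cite{Roman}, which complements \cite{RMS}, for generalized B-splines (GB-splines). The constants $C_p$ and $\alpha_p$ are left unspecified. Our purpose is to find the true dependence on the degree, jointly with the dependence on $n$.

For polynomial B-splines the literature offers three candidates for the growth of $\kappa_2(M_{n,p})$, up to powers of $p$.
\begin{itemize}
\item The upper bound $4^p$ follows from the theorem of Scherer and Shadrin \cite{SS}; see \cite{GTD}, and \cite{Zhong} for an improvement of the power of $p$. This rate is attained on a single element \cite{Lyche}.
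\item The symbol of the sequence $\{M_{n,p}\}_n$ has minimum of order $(2/\pi)^{2p}$; see \cite{GMPSS}. This gives the lower bound $(\pi/2)^{2p}=(2.467\ldots)^p$ as $n\to\infty$.
\item The numerical study \cite{GDCQ} reports the law $\e^p$ for $n\ge p$. For the stiffness matrix in $d$ dimensions it reports a change from the growth $n^2$ to the growth $\e^{dp}$. These laws are summarized in \cite[Section~4]{ZP}, where the lack of proofs is pointed out.
\end{itemize}
On fine meshes none of the three is the true rate. Put
\begin{equation}\label{eq:rhostar}
\rho_*:=\max_{t\ge0}\ \frac1{2+t}\exp\left(\int_0^\infty\frac{2\log(t+r)}{\pi^2+r^2}\,dr\right),
\qquad \rho_*^2=2.8699\ldots
\end{equation}
We prove that, for large $p$,
\[
p^{-C}\rho_*^{2p}\le\kappa_2(M_{n,p})\le p^{C}\rho_*^{2p}\qquad\text{whenever } n\ge p\log p .
\]
The symbol corresponds to the choice $t=0$ in \eqref{eq:rhostar}. It misses a boundary mode: when $p$ and $n/p$ are large, the minimal eigenvalue has an eigenvector concentrated at about $0.7745\,p$ indices from the ends (Theorem~\ref{th:loc}).

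More generally, we give an explicit non-increasing function $\rho$, with limits $2$ at zero and $\rho_*$ at infinity, such that for large $p$ and all $n\ge2$
\begin{align*}
\log\kappa_2(M_{n,p})&=2p\log\rho(n/p)+O(\log p+p/n),\\
\log\kappa_2(A_{n,p})&=\log\bigl(n^2+\rho(n/p)^{2dp}\bigr)+O(\log p+p/n)
\end{align*}
(Theorems~\ref{th:cond} and~\ref{th:multi}). In the second formula $A_{n,p}$ comes from any bounded coercive form on $H_0^1((0,1)^d)$. The same results, with the same $\rho$, hold for hyperbolic and trigonometric GB-splines, nested or not, under assumption \eqref{eq:ass} below. The error term is $O(\log p)$ for $n\ge p/\log p$, and it is $o(p)$ as soon as $n\to\infty$. We do not determine the exact power of $p$, and for bounded $n$ the formulas do not identify the rate.

The proof replaces the coefficients of a spline by the jumps of its highest derivative, and bounds the jumps from both sides through one explicit subharmonic function. Several ingredients are classical. The sign alternation of extremal coefficients and the use of derivatives of interpolating functions as dual functionals go back to de Boor \cite{dB76,dB90}. Our test splines are superpositions of Schoenberg's exponential splines \cite{Sch}. The parameter $a$ of Section~\ref{sec:rate} plays the role of the Mhaskar--Rakhmanov--Saff number in weighted potential theory \cite{ST}.

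\section{Preliminaries on GB-splines}\label{sec:prelim}

We dilate $[0,1]$ to $[0,n]$, so that elements have length one, and we write $\|s\|$ for the norm in $L_2(0,n)$. For $\eps\in\RR$ and $q\ge1$ let $L_q:=D^{q-1}(D^2+\eps)$. The spline space $\spS$ consists of the functions $s\in C^{p-1}[0,n]$ with $L_ps=0$ on each element. For $1\le j\le n-1$ we denote by $b_j(s)$ the jump of $s^{(p)}$ at $j$. Thus
\begin{equation}\label{eq:Ls}
L_ps=\sum_{j=1}^{n-1}b_j(s)\,\delta_j\qquad\text{in }(0,n).
\end{equation}
The choice $\eps=0$ gives polynomial splines. The choice $\eps=\theta^2$ gives the sections $\langle1,\ldots,x^{p-2},\cos\theta x,\sin\theta x\rangle$, and $\eps=-\theta^2$ gives their hyperbolic counterparts. In the terminology of \cite{RMS,Roman}, $\theta=\alpha/n$ is the nested case and $\theta=\alpha$ is the non-nested case. Throughout the paper we assume that
\begin{equation}\label{eq:ass}
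\eps\in\mathcal E,\qquad n\ge2,\qquad p\ge p_0,
\end{equation}
where $\mathcal E$ is a fixed compact subset of $(-\infty,\pi^2)$, and $p_0\ge5$ is large enough in terms of $\mathcal E$. Positive constants $c,C$ depend only on $\mathcal E$, unless otherwise stated. We write
\[
X\preceq Y\quad\text{if}\quad X\le\bigl(p\,\e^{p/n}\bigr)^C\,Y,
\qquad\qquad X\approx Y\quad\text{if}\quad X\preceq Y\preceq X,
\]
and $X\asymp Y$ if $cY\le X\le CY$.

The open knots are $\xi_m:=\min\{\max\{m-p-1,0\},n\}$, $m=1,\ldots,n+2p+1$. The function $N_{m,1}$ is supported in $[\xi_m,\xi_{m+2}]$. On each nondegenerate knot interval of its support, it solves $L_1f=0$ with value $1$ at $\xi_{m+1}$ and value $0$ at the other end. For $2\le q\le p$,
\begin{equation}\label{eq:rec}
N_{m,q}(x):=\int_{-\infty}^x(B_{m,q-1}-B_{m+1,q-1}),\qquad B_{m,q}:=\frac{N_{m,q}}{\int N_{m,q}} .
\end{equation}
Here $B_{m,q}$ is read as the unit mass at $\xi_m$ if $\xi_m=\xi_{m+q+1}$. We put $N_m:=N_{m,p}$ and use the following known properties; see \cite{KS,BP,RMS}.
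\begin{enumerate}
\item[(P1)] $N_1,\ldots,N_{n+p}$ form a basis of $\spS$. They are nonnegative, they sum to one, and $N_m$ is supported in $[\xi_m,\xi_{m+p+1}]$. Only $N_1$ is nonzero at $0$, and $N_m(n-x)=N_{n+p+1-m}(x)$.
\item[(P2)] Extended by zero to $\RR$, the function $N_{m,q}$ is piecewise in $\ker L_q$. It is of class $C^{q-\ell}$ at a knot that occurs $\ell$ times among $\xi_m,\ldots,\xi_{m+q+1}$.
\item[(P3)] For $x_1<\cdots<x_r$ in $[0,n]$, all minors of $[N_m(x_i)]$ are nonnegative.
\end{enumerate}
As for polynomial B-splines, (P3) holds because inserting a knot is described by a nonnegative bidiagonal matrix, a property that \eqref{eq:rec} passes from one degree to the next.

The mass matrices with and without Dirichlet conditions are
\[
M_{n,p}:=\Bigl[\int_0^nN_lN_m\Bigr]_{l,m=2}^{n+p-1},\qquad
\overline M_{n,p}:=\Bigl[\int_0^nN_lN_m\Bigr]_{l,m=1}^{n+p}.
\]
The first one is the matrix $M_{n,p}^{\mathbb Q_\mu}$ of \cite{Roman}.

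\begin{lemma}\label{lem:basic}
The following properties hold.
\begin{enumerate}
\item If $L_pf=0$ and $0\le l\le5$, then $\|f^{(l)}\|_{L_\infty(0,1)}\le p^C\|f\|_{L_2(0,1)}$.
\item Both $M_{n,p}$ and $\overline M_{n,p}$ have an eigenvector $(c_m)$ for the minimal eigenvalue with $(-1)^mc_m\ge0$ for all $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $v=f''+\eps f$ is a polynomial of degree at most $p-2$. Let $w=x^2(1-x)^2$. Markov's inequality and integration by parts give, with norms in $L_2(0,1)$,
\[
\|v\|^2\le p^C\int_0^1wv^2=p^C\int_0^1f\,\bigl((wv)''+\eps wv\bigr)\le p^{C'}\|f\|\,\|v\| .
\]
Hence $\|f\|_{H^2(0,1)}\le p^C\|f\|$. Since $\ker L_p$ is invariant under differentiation, statement~1 follows by iteration.

By (P3) and the continuous Cauchy--Binet formula, all minors of the two matrices are nonnegative. Therefore the $(l,m)$ entry of either inverse, multiplied by $(-1)^{l+m}$, is nonnegative. The Perron--Frobenius theorem gives statement~2.
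\end{proof}

\section{The growth rate}\label{sec:rate}

In this section we define $\rho$ and establish its properties. Let
\[
d\sigma(r):=\frac{2\,dr}{\pi^2+r^2},\qquad r>0 .
\]
This is a probability measure, and Poisson's formula gives
\begin{equation}\label{eq:poisson}
\int\tfrac12\log(y^2+\beta^2r^2)\,d\sigma(r)=\log(|y|+\beta\pi),\qquad y\in\RR,\ \beta>0 .
\end{equation}
For $\tau>0$ let $a=a(\tau)>0$ be the unique solution of
\begin{equation}\label{eq:a}
\int\frac{d\sigma(r)}{\sqrt{r^2+a^2}}=\frac\tau2 .
\end{equation}
In the plane cut along the two rays $\{\i y:|y|\ge a\}$, let $\omega(\zeta):=\sqrt{\zeta^2+a^2}$ be the branch with positive real part, and put
\[
W(\zeta):=\int\log\bigl(\omega(\zeta)+\omega(r)\bigr)\,d\sigma(r)-\frac\tau2\,\omega(\zeta),\qquad V:=\re W .
\]
The function $V$ extends continuously to $\CC$, and it is even in $\re\zeta$. For $t\ge0$ and $z\ge0$ define
\begin{gather*}
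\Omega_\tau(t):=\e^{W(t)+\tau t/2},\qquad \Omega_\infty(t):=\exp\int\log(t+r)\,d\sigma(r),\\
\phi(z):=\begin{cases}z\,\e^{1-2z},&z\le1/2,\\ 1/2,&z\ge1/2.\end{cases}
\end{gather*}
The growth rate is
\begin{equation}\label{eq:rho}
\rho(\tau):=\sup_{0<z\le\tau/2}R_\tau(z),\qquad R_\tau(z):=\phi(z)\,\sup_{t\ge0}\,\Omega_\tau(t)\,\e^{-tz}.
\end{equation}
For fixed $t\ge0$, the function $z\mapsto\phi(z)\e^{-tz}$ increases up to $z=1/(2+t)$ and is non-increasing afterwards. Its maximum is $1/(2+t)$. In particular
\begin{equation}\label{eq:rho1}
\rho(\tau)=\sup_{t\ge0}\frac{\Omega_\tau(t)}{2+t}\quad\text{for }\tau\ge1,
\qquad\qquad \rho_*=\max_{t\ge0}\frac{\Omega_\infty(t)}{2+t}.
\end{equation}

\begin{lemma}\label{lem:V}
The following properties hold.
\begin{enumerate}
\item $V$ is Lipschitz on $\CC$ with constant $\tau/2$, and $-V$ is subharmonic. On $[0,\infty)$, $V$ is non-increasing and $\Omega_\tau$ is non-decreasing.
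\item $V(\i y)\ge\log(\pi+|y|)$ for $y\in\RR$, with equality for $|y|\ge a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\omega=\omega(\zeta)$ and $\omega_r=\omega(r)$. By \eqref{eq:a},
\[
W'(\zeta)=-\int\frac{\zeta}{\omega+\omega_r}\,\frac{d\sigma(r)}{\omega_r}.
\]
Since $|\zeta|^2\le|\omega|^2+a^2\le|\omega+\omega_r|^2$, we have $|W'|\le\tau/2$. If $\re\zeta>0$, then $\zeta$ and $\omega$ lie in the same quadrant, so $\re W'\le0$. Thus the Lipschitz function $-V$ is harmonic off the cuts and is non-decreasing in $|\re\zeta|$. Its distributional Laplacian is the jump of its normal derivative across the cuts, which is nonnegative. This proves statement~1.

For $\zeta=\i y$ we have $\omega_r^2-\omega^2=r^2+y^2$. If $|y|\ge a$, then $\omega$ is purely imaginary, and equality in statement~2 follows from \eqref{eq:poisson}. If $|y|<a$, then $0<\omega\le a$, and \eqref{eq:poisson} and \eqref{eq:a} give
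\[
V(\i y)-\log(\pi+|y|)=\int\Bigl(\operatorname{artanh}\frac\omega{\omega_r}-\frac\omega{\omega_r}\Bigr)d\sigma(r)\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rho}
The following properties hold.
\begin{enumerate}
\item The maximum defining $\rho_*$ is attained only at the root $t_*=0.5822\ldots$ of
\[
t+(2+t)\log(\pi/t)=\pi^2/2 .
\]
Moreover $\rho_*=1.6940\ldots$ and $\rho_*^2=2.8699\ldots>\e$.
\item $2/(a+2)\le\tau\le2/a$, and $a\le C\e^{-\pi^2\tau/4}$ for $\tau\ge1$.
\item $\Omega_\tau(t)\le\Omega_\infty(t+2a)\le\rho_*(2+t+2a)$ for $t\ge0$.
\item $\rho$ is non-increasing, and $\rho_*\le\rho(\tau)\le\rho_*(1+\min\{a,2\e\})$.
\item $\rho(\tau)=\phi(z)\,\Omega_\tau(t)\,\e^{-tz}$ for some $t,z$ with
\[
0\le t\le C(1+1/\tau),\qquad 0<z\le\min\{1,\tau\}/2,\qquad 1/z\le C(1+1/\tau).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\Omega_\infty(0)=\pi$ and
\[
(\log\Omega_\infty)'(t)=\frac{t+2\log(\pi/t)}{\pi^2+t^2}.
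\]
So the derivative of $\Omega_\infty(t)/(2+t)$ has the sign of $t+(2+t)\log(\pi/t)-\pi^2/2$. The last function decreases from $+\infty$ to $-\infty$, since its derivative $\log(\pi/t)-2/t$ is negative. For $0<x\le1$, integration gives
\[
\log\frac{\Omega_\infty(\pi x)}{\pi}=\frac12\log(1+x^2)+\frac2\pi\Bigl(\sum_{l\ge0}\frac{(-1)^lx^{2l+1}}{(2l+1)^2}-\log x\,\arctan x\Bigr).
\]
At $x=t_*/\pi=0.18534\ldots$ this yields $\log\rho_*=0.52714\ldots$ and the stated values.

2. The bound $\tau\le2/a$ is immediate from \eqref{eq:a}. Next we use
\[
\frac1{\sqrt{r^2+a^2}}=\frac2\pi\int_0^{\pi/2}\frac{a\,d\varphi}{a^2+r^2\cos^2\varphi},
\]
the derivative of \eqref{eq:poisson} with respect to $y$, and Jensen's inequality. They give
\[
\frac\tau2=\frac2\pi\int_0^{\pi/2}\frac{d\varphi}{a+\pi\cos\varphi}\ge\frac1{a+2}.
\]
Splitting \eqref{eq:a} at $r=\pi$ gives $\pi^2\tau/4\le\operatorname{arsinh}(\pi/a)+1/2$, whence the last bound.

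3. This follows from $t\le\omega(t)\le t+a$ and \eqref{eq:rho1}.

4. By \eqref{eq:a}, the partial derivative of $W(t)$ with respect to $a$ vanishes. Hence
\[
\partial_\tau\log\Omega_\tau(t)=-\tfrac12(\omega(t)-t)<0 .
\]
As $\tau\to\infty$ we have $a\to0$ and $a\tau\to0$, so $\Omega_\tau$ decreases to $\Omega_\infty$. By \eqref{eq:rho1}, $\rho(\tau)\ge\rho_*$ for $\tau\ge1$.

Lemma~\ref{lem:V} gives $R_\tau(\tau/2)=\phi(\tau/2)\Omega_\tau(0)$. The logarithmic derivative of this function of $\tau$ is $(1/\tau-1)_+-a/2$, which is nonpositive by statement~2. Now let $\tau<\tau'$ and $z\le\tau'/2$. If $z\le\tau/2$, then $R_{\tau'}(z)\le R_\tau(z)$. Otherwise $R_{\tau'}(z)\le R_{2z}(z)\le R_\tau(\tau/2)$. Thus $\rho$ is non-increasing.

Finally, statement~3 gives $R_\tau(z)\le\rho_*(1+2a\phi(z))$. For $z\le\tau/2$ we have $\phi(z)\le\min\{1/2,\e\tau/2\}$, and the upper bound follows.

5. For given $t$ the best admissible $z$ is $\min\{1/(2+t),\tau/2\}$. The corresponding value is at most $\Omega_\infty(t+2a)/(2+t)$. Since $\Omega_\infty(t)/t\to1$, this is less than $3/2<\rho(\tau)$ for $t\ge C(1+a)$. So the supremum is attained at some $t\le C(1+a)$, and $a\le2/\tau$.
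\end{proof}

\section{Jumps of GB-splines}\label{sec:jumps}

In \cite{Roman}, GB-splines are compared pointwise with polynomial B-splines. Such a comparison controls combinations with coefficients of one sign, while the vectors of Lemma~\ref{lem:basic} alternate. We compare the jumps instead.

Let $T=(t_0,\ldots,t_k)$ be $k+1$ consecutive knots with $t_0<t_k$. Let $B_T$ be the GB-spline of degree $k-1$ with knots $T$ and unit integral, and let $[T]$ denote the divided difference on $T$.

\begin{lemma}\label{lem:P}
For $k\ge p_0$ there is a polynomial $P_T$ of degree at most two such that
\begin{equation}\label{eq:P}
\int B_T\,L_{k-1}f=k!\,[T](P_Tf)\qquad\text{for all smooth }f,
\end{equation}
and $P_T\asymp1$ on $[t_0,t_k]$.
\end{lemma}

\begin{proof}
If $\eps=0$, Peano's formula gives $P_T=1$. Let $|\eps|=\theta^2$ with $\theta>0$. By (P2), the left side of \eqref{eq:P} depends only on the Hermite data of $f$ at $T$. So \eqref{eq:P} holds with a real polynomial of degree at most $k$. The left side vanishes on polynomials of degree at most $k-3$, which forces $\deg P_T\le2$. The choice $f=x^{k-2}$ shows that
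\[
P_T=\frac{\eps}{k(k-1)}\,\widetilde P,\qquad \widetilde P\ \text{ a monic quadratic}.
\]
We determine $\widetilde P$ through the function $F(u):=[T]\e^{ux}$.

\emph{Step 1: $\im\bigl(F'(u)\overline{F(u)}\bigr)\ne0$ for $u=u_1+\i u_2$ with $0<u_2<\pi$.}
Otherwise there is $\beta\in\CC\setminus\{0\}$ such that $g=\re(\beta\e^{ux})$ satisfies $[T]g=[T](xg)=0$. Then the polynomial $g_T$ interpolating $g$ at $T$ has degree at most $k-2$. The function $v=\e^{-u_1x}(g-g_T)$ is not identically zero and vanishes at $T$. The function $w=v''+u_2^2v$ is $\e^{-u_1x}$ times a polynomial of degree at most $k-2$.

Consecutive zeros of $v$ in $[t_0,t_k]$ are at distance at most $1<\pi/u_2$. By Wirtinger's inequality, $\int vw<0$ between them. So we can mark a point with $vw<0$ in each of these intervals. In particular $w\not\equiv0$.

Consider a zero of $v$ in $(t_0,t_k)$, of multiplicity $\ell$. If $\ell=1$, then $w$ changes sign between the two neighboring marked points. If $\ell\ge2$, then $w$ has there a zero of multiplicity $\ell-2$, and $vw>0$ in a punctured neighborhood. So $w$ has a further zero on each side, before the marked points. In both cases we find $\ell$ zeros of $w$. In the same way, a zero of multiplicity $\ell$ at $t_0$ or $t_k$ yields $\ell-1$ zeros of $w$. Hence $w$ has at least $k-1$ zeros, a contradiction.

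\emph{Step 2: a representation of $Z:=F'/F$.}
We have $F(u)=(u^k/k!)\int B^0_T(x)\e^{ux}dx$, where $B_T^0$ is the polynomial B-spline with unit integral. So $Z$ is real on $\RR\setminus\{0\}$, its only real pole is at $0$ and has residue $k$, and $Z(-\infty)=t_0$, $Z(+\infty)=t_k$. By Step~1 and the behavior near $0$, we have $\im Z<0$ in the strip $0<\im u<\pi$.

Thus $-Z(\log y)$ maps the upper half-plane into itself. On $(0,\infty)$ its Nevanlinna measure is the mass $k$ at $y=1$. After removing this mass, we obtain the function
\[
Y(y):=t_0+\frac{ky}{y-1}-Z(\log y).
\]
It is analytic off $(-\infty,0]$, real on $(0,\infty)$, and has nonnegative imaginary part in the upper half-plane. Moreover $Y(0+)=0$ and $Y(+\infty)=k-(t_k-t_0)$. A function with these properties has the form $\int y/(y+r)\,d\nu(r)$, where $\nu$ is a positive measure on $(0,\infty)$ of mass $Y(+\infty)$; see \cite[Theorem~6.2]{SSV}. Therefore
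\begin{equation}\label{eq:Z}
Z(u)=t_0+\frac{k}{1-\e^{-u}}-\int\frac{\e^u}{\e^u+r}\,d\nu(r),\qquad \int d\nu=k-(t_k-t_0).
\end{equation}

\emph{Step 3: the estimate.}
Let $u_\pm$ be the roots of $u^2+\eps$, and put $Z_\pm=Z(u_\pm)$, $Z'_\pm=Z'(u_\pm)$. Taking $f=\e^{u_\pm x}$ in \eqref{eq:P} gives $\widetilde P(Z_\pm)=-Z'_\pm$. In the trigonometric case, \eqref{eq:Z} gives
\[
Z_-=\overline{Z_+},\qquad |\im Z_+|\ge\tfrac k2\cot\tfrac\theta2 .
\]
In the hyperbolic case it gives
\[
Z(\theta)-t_k\ge\frac k{\e^\theta-1},\qquad t_0-Z(-\theta)\ge\frac k{\e^\theta-1}.
\]
In both cases \eqref{eq:Z} and $\eps\in\mathcal E$ then yield, for $x\in[t_0,t_k]$,
\[
|x-Z_\pm|\asymp k/\theta,\qquad |Z_+-Z_-|\asymp k/\theta,\qquad |Z'_\pm|\le Ck/\theta^2,
\]
and $\eps(x-Z_+)(x-Z_-)>0$. By linear interpolation at $Z_\pm$,
\[
\eps\widetilde P(x)=\eps(x-Z_+)(x-Z_-)-\eps\,\frac{Z_+'(x-Z_-)-Z_-'(x-Z_+)}{Z_+-Z_-}.
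\]
The first term is $\asymp k^2$ and the second is $O(k)$. This proves the lemma for $p_0$ large enough.
\end{proof}

By the symmetry in (P1) it is enough to consider the left half of the interval. For $m\le(n+p+1)/2$ we have $\xi_m+\xi_{m+p+1}\le n$. We define the central knot of $N_m$ by
\[
j(m):=\max\bigl\{1,\lfloor(\xi_m+\xi_{m+p+1})/2\rfloor\bigr\}\le n/2 .
\]

\begin{lemma}\label{lem:jumps}
The following properties hold.
\begin{enumerate}
\item Let $1\le j\le n/2$. At most $p+2$ of the numbers $(-1)^mb_j(N_m)$ are nonzero, and these have the same sign. Moreover $|b_j(N_m)|\preceq\phi(j/p)^{-p}$.
\item If $m\le(n+p+1)/2$ and $j=j(m)$, then $|b_j(N_m)|\succeq\phi(j/p)^{-p}$.
\item $\int N_m\succeq1$ for all $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:P}, the jump of $B_T^{(k-1)}$ at a simple knot $j\in T$ is
\begin{equation}\label{eq:jumpB}
(-1)^k\,k!\,P_T(j)\Big/\prod_{t\in T,\ t\ne j}(j-t),
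\end{equation}
where knots are counted with multiplicity. Let $T_m=(\xi_m,\ldots,\xi_{m+p+1})$ and $1\le j\le n-1$. If $j\notin T_m$, then $b_j(N_m)=0$. If $j\in T_m$, put
\[
\Pi_{j,m}:=\prod_{t\in T_m,\ t\ne j}|j-t| .
\]
Let $T^-$ and $T^+$ be $T_m$ without its last and its first knot, respectively. Exactly $m-j$ knots of $T_m$ exceed $j$. So \eqref{eq:rec} and \eqref{eq:jumpB} give
\[
b_j(N_m)=(-1)^{p+1+m-j}\,\frac{p!}{\Pi_{j,m}}\Bigl(P_{T^-}(j)\,(\xi_{m+p+1}-j)+P_{T^+}(j)\,(j-\xi_m)\Bigr),
\]
where a term with a vanishing linear factor is omitted. By Lemma~\ref{lem:P}, the last bracket is $\asymp\xi_{m+p+1}-\xi_m$. This gives the assertion on the signs and
\begin{equation}\label{eq:bN}
|b_j(N_m)|\approx p!/\Pi_{j,m}.
\end{equation}
Comparison with \eqref{eq:jumpB} for $T=T_m$ gives $\int N_m\asymp(\xi_{m+p+1}-\xi_m)/(p+1)$, which proves statement~3.

Let $j\le n/2$. In increasing order, the distances from $j$ to the other knots are $1,1,\ldots,j-1,j-1$, followed by at least $p+1$ distances equal to $j$. Hence
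\[
\Pi_{j,m}\ge\Pi_j:=\prod_{l=1}^{p+1}\min\{\lceil l/2\rceil,j\}.
\]
We have $\Pi_j=(j!)^2j^{p+1-2j}$ if $2j\le p$, and $\Pi_j=\lfloor\frac{p+1}2\rfloor!\,\lceil\frac{p+1}2\rceil!$ otherwise. Stirling's formula gives $\Pi_j/p!\approx\phi(j/p)^p$, and statement~1 follows.

Now let $j=j(m)$. If $\xi_m>0$, then $T_m$ consists of consecutive integers and $\Pi_{j,m}=\Pi_j$. If $\xi_m=0$, then $T_m$ contains $1,\ldots,2j-1$, and its other knots belong to $\{0,2j,2j+1\}$. So $\Pi_{j,m}=\Pi_j(1+1/j)^\ell$, where $\ell$ is the multiplicity of $2j+1$ in $T_m$. Either $\ell\le1$, or $n=2j+1$ and $(1+1/j)^\ell\le\e^{3(p+1)/n}$. Thus $\Pi_{j,m}\preceq\Pi_j$, and \eqref{eq:bN} gives statement~2.
\end{proof}

\section{Estimates for the minimal eigenvalues}\label{sec:min}

In this section $\tau=n/p$, so that $a\le2/\tau\le p$. We first bound the jumps of a spline by its norm, and then construct a spline that shows the sharpness of the bound. We need the one-dimensional case of H\"ormander's extension theorem \cite[Theorem~15.1.3]{Hor}.

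\begin{theorem}[H\"ormander]\label{th:hor}
Let $U$ be subharmonic on $\CC$ and Lipschitz with constant $1$. There is an entire function $f$ with $f(0)=\e^{U(0)}$ and
\[
\int_\CC|f(z)|^2\,\e^{-2U(z)}(1+|z|^2)^{-3}\,dA(z)\le C,
\]
where $C$ is an absolute constant.
\end{theorem}

By the mean value inequality on unit discs, this function satisfies
\begin{equation}\label{eq:horpt}
|f(z)|\le C(1+|z|)^3\,\e^{U(z)}.
\end{equation}

\begin{lemma}\label{lem:upper}
Let $n\le p^2$ and $1\le j\le n/2$. Then, for all $s\in\spS$,
\[
|b_j(s)|\preceq\sup_{t\ge0}\bigl(\Omega_\tau(t)^p\,\e^{-tj}\bigr)\,\|s\| .
\]
\end{lemma}

\begin{proof}
Put $q=p-4$ and $Q(y)=\frac12\bigl((y+\pi)^{2q}+(y-\pi)^{2q}\bigr)$, so that
\[
\tfrac12(\pi+|y|)^{2q}\le Q(y)\le(\pi+|y|)^{2q}.
\]
We extend the functions of the real space $H_0^q(0,n)$ by zero, and equip this space with the norm
\[
\|\gamma\|_Q^2:=\frac1{2\pi}\int_\RR Q(y)\,|\widehat\gamma(y)|^2\,dy .
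\]
Note that $\|\gamma\|_{L_\infty}\le C\|\gamma\|_Q$.

\emph{Step 1: reduction to a point value.}
For $\gamma\in H_0^q(0,n)$ let
\[
G(x):=\gamma(x)\,\frac{\sin\pi(x-j)}{\pi(x-j)}=\frac1{2\pi}\int_{-\pi}^{\pi}\e^{\i\eta(x-j)}\gamma(x)\,d\eta .
\]
Then $G\in H_0^q(0,n)$, and Plancherel's theorem gives $\|G^{(q)}\|\le\sqrt2\,\|\gamma\|_Q$. Moreover $G(j)=\gamma(j)$, and $G$ vanishes at the other integers. Testing \eqref{eq:Ls} with $G$ and using Lemma~\ref{lem:basic}, we obtain
\begin{equation}\label{eq:step1}
|b_j(s)\,\gamma(j)|=\Bigl|\int_0^n(s''+\eps s)'''\,G^{(q)}\Bigr|\preceq\|s\|\,\|\gamma\|_Q .
\end{equation}

\emph{Step 2: exponential moments.}
For $t\in\RR$ let $\psi(t)$ be the norm of the functional $\gamma\mapsto\int_0^n\gamma(x)\e^{t(x-n/2)}dx$ with respect to $\|\cdot\|_Q$. We claim that
\begin{equation}\label{eq:psi}
\psi(t)\ge c\,n^{-3}(1+|t|)^{-3}\,\e^{-pV(t)}.
\end{equation}
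By Lemma~\ref{lem:V}, Theorem~\ref{th:hor} applies to $U(z)=-pV(t+z/n)$. After the change of variable $\zeta=t+z/n$, \eqref{eq:horpt} provides an entire function $f$ with $f(t)=\e^{-pV(t)}$ and
\[
|f(\zeta)|\le Cn^3(1+|t|)^3(1+|\zeta|)^3\,\e^{-pV(\zeta)} .
\]
Lemma~\ref{lem:V} also gives $\e^{-pV(\zeta)}\le\e^{n|\re\zeta|/2}(\pi+|\im\zeta|)^{-p}$. By the Paley--Wiener theorem, $f(\zeta)=\int_0^n\gamma(x)\e^{\zeta(x-n/2)}dx$ for some complex-valued $\gamma$ supported in $[0,n]$. Since $q+3-p=-1$, we have
\[
\|\gamma\|_Q\le Cn^3(1+|t|)^3 .
\]
In particular $\gamma\in H_0^q(0,n)$. Taking the real part of $\gamma$ does not increase the norm, because $Q$ is even. This proves \eqref{eq:psi}.

\emph{Step 3: from moments to point values.}
Let $\gamma_t$ be the element of norm one at which the functional takes the value $\psi(t)$. It depends continuously on $t$, and
\[
Q(-\i D)\gamma_t=\psi(t)^{-1}\e^{t(x-n/2)}\qquad\text{in }(0,n).
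\]
The zeros of $Q$ are purely imaginary, since they satisfy $|y+\pi|=|y-\pi|$. So the operator $(D-t)Q(-\i D)$ has order $2q+1$ and real characteristic roots. By Rolle's theorem, a nonzero function in its kernel has at most $2q$ real zeros, counted with multiplicity.

Both $\gamma_t$ and $(D+t)\gamma_t$ are such functions. The first has zeros of order at least $q$ at $0$ and $n$, so it has no zero in $(0,n)$, and it is positive there. The second has zeros of order at least $q-1$ at $0$ and $n$, so it has at most two zeros in $(0,n)$, counted with multiplicity. It changes sign an odd number of times, and therefore it has exactly one zero. It follows that $\gamma_t(x)\e^{tx}$ has a unique maximum point $x(t)$, which depends continuously on $t$. The maximum is at least the mean, so \eqref{eq:psi} gives
\begin{equation}\label{eq:point}
\gamma_t(x(t))\ge c\,n^{-4}(1+|t|)^{-3}\,\e^{-pV(t)-t(x(t)-n/2)} .
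\end{equation}
The left side is at most $C$, and $\e^{pV(t)}=\Omega_\tau(|t|)^p\,\e^{-n|t|/2}$. By Lemma~\ref{lem:rho},
\begin{equation}\label{eq:xt}
\exp\bigl(n|t|/2-t(x(t)-n/2)\bigr)\le Cn^4(1+|t|)^3\bigl(\rho_*(2+|t|+2a)\bigr)^p .
\end{equation}
The exponent on the left is $t(n-x(t))$ for $t>0$, and $|t|\,x(t)$ for $t<0$. Hence $x(t)\to n$ as $t\to+\infty$, and $x(t)\to0$ as $t\to-\infty$.

We can thus choose $t$ with $x(t)=j$. For this $t$ the exponent in \eqref{eq:xt} is at least $|t|$. Since $n\le p^2$ and $a\le p$, we get $|t|\le Cp^2$. Now \eqref{eq:step1} and \eqref{eq:point} give
\[
|b_j(s)|\preceq\e^{pV(t)+t(j-n/2)}\|s\|\le\Omega_\tau(|t|)^p\,\e^{-|t|j}\,\|s\| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
There is $s\in\spS$ such that $\|s\|\le Cp$ and, for $1\le j\le n-1$,
\[
|b_j(s)|\ge\int_0^\infty\Omega_\tau(t)^p\,\e^{-tj}\,(1+\omega(t))^{-3}\,dt .
\]
\end{lemma}

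\begin{proof}
Let $\chi(u)=u^{p-1}(u^2+\eps)$. Since $\eps\in\mathcal E$, we have $|\chi(u)|\ge c|u|^{p+1}$ for $|\im u|\ge\pi$. The function $g:=\e^{pW}(1+\omega)^{-3}$ is analytic in the cut plane and positive on $\RR$. For odd integers $l$ and $0\le x\le n$ put
\[
s_l(x):=\e^{\i\pi lx}\int_\RR\frac{g(t)\,\e^{t(x-n/2)}}{\chi(t+\i\pi l)}\,dt,\qquad s:=\sum_{l\text{ odd}}s_l .
\]
Note that $s_{-l}=\overline{s_l}$.

Let $l>0$. Since $\re\omega(\zeta)\ge|\re\zeta|$, the integrand is $O(|\zeta|^{-4})$ in the closed upper half-plane, with a constant depending on $n$ and $p$. So we may move the contour to the two sides of the upper cut:
\[
s_l(x)=\i\,\e^{\i\pi lx}\int_a^\infty\frac{g(\i y+0)-g(\i y-0)}{\chi(\i(y+\pi l))}\,\e^{\i y(x-n/2)}\,dy .
\]
By Lemma~\ref{lem:V}, $|g(\i y\pm0)|=(\pi+y)^p(1+y^2-a^2)^{-3/2}$. The modulus of the integrand is therefore at most
\[
C\,\frac{(\pi+y)^p}{(\pi l+y)^{p+1}}\,(1+y^2-a^2)^{-3/2}\le\frac C{l^2}\,\frac{\pi+y}{(1+(y-a)^2)^{3/2}} .
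\]
Plancherel's theorem gives $\|s_l\|\le C(1+a)/l^2$. Hence the series converges in $L_2(0,n)$, its sum is real, and $\|s\|\le Cp$.

The function $h(x):=\int_\RR g(t)\e^{t(x-n/2)}dt$ is smooth in $(0,n)$, and $L_ps_l=\e^{\i\pi lx}h$. By the Poisson summation formula,
\[
L_ps=h\sum_{l\text{ odd}}\e^{\i\pi lx}=\sum_{j=1}^{n-1}(-1)^jh(j)\,\delta_j\qquad\text{in }(0,n).
\]
Thus $s\in\spS$ and $|b_j(s)|=h(j)$. Keeping only the negative values of $t$ in the integral defining $h(j)$, we get the stated bound.
\end{proof}

\begin{theorem}\label{th:min}
Under assumption \eqref{eq:ass},
\[
\lambda_{\min}(M_{n,p})\approx\lambda_{\min}(\overline M_{n,p})\approx\rho(n/p)^{-2p}.
\]
\end{theorem}

\begin{proof}
Since $\lambda_{\min}(\overline M_{n,p})\le\lambda_{\min}(M_{n,p})$, it is enough to bound the first number from below and the second from above.

\emph{Lower bound.} Let $s=\sum c_mN_m$ with $(-1)^mc_m\ge0$. Fix $m\le(n+p+1)/2$ and let $j=j(m)$. By Lemma~\ref{lem:jumps} there is no cancellation in the sum $b_j(s)=\sum_lc_lb_j(N_l)$. Consequently
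\[
|c_m|\preceq\phi(j/p)^p\,|b_j(s)| .
\]
Put
\[
n':=\min\{n,p^2\},\qquad j':=\min\{j,\lfloor n'/2\rfloor\},\qquad J_m:=[j-j',\,j-j'+n'] .
\]
Then $J_m\subset[0,n]$ and $\phi(j'/p)=\phi(j/p)$. We apply Lemma~\ref{lem:upper} to the restriction of $s$ to $J_m$. With $\tau'=n'/p$ and $z_m=j'/p\le\tau'/2$, this gives
\begin{equation}\label{eq:local}
|c_m|\preceq R_{\tau'}(z_m)^p\,\|s\|_{L_2(J_m)}\le\rho(\tau')^p\,\|s\|_{L_2(J_m)} .
\end{equation}
The symmetric estimate holds for the other indices. Each point lies in at most $Cp^3$ of the intervals $J_m$. If $\tau'\ne\tau$, then $\tau'=p$, and Lemma~\ref{lem:rho} gives $\rho(\tau')\le(1+2/p)\rho(\tau)$. Hence
\[
\sum_mc_m^2\preceq\rho(\tau)^{2p}\,\|s\|^2 .
\]
By Lemma~\ref{lem:basic}, this proves $\lambda_{\min}(\overline M_{n,p})\succeq\rho(\tau)^{-2p}$.

\emph{Upper bound.} From (P1) we get $\lambda_{\min}(M_{n,p})\le\int N_2^2\le2$. Take $t,z$ as in statement~5 of Lemma~\ref{lem:rho}. If $pz<2$, then $p\le C(1+p/n)$. Since $\rho$ is bounded, $\rho(\tau)^p\preceq1$ in this case, and there is nothing to prove.

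Otherwise put $j=\lfloor pz\rfloor$, so that $1\le j\le\min\{n,p\}/2$ and
\[
\phi(j/p)^p\ge\Bigl(1-\frac1{pz}\Bigr)^p\phi(z)^p\ge\e^{-2/z}\phi(z)^p\succeq\phi(z)^p .
\]
Let $s=\sum c_mN_m$ be the spline of Lemma~\ref{lem:lower}. We restrict the integral in that lemma to $[t,t+1/p]$. Since $\Omega_\tau$ is non-decreasing and $t+a\le Cp$, we obtain $|b_j(s)|\succeq\Omega_\tau(t)^p\e^{-tpz}$. By Lemma~\ref{lem:jumps},
\[
\max_m|c_m|\succeq\phi(j/p)^p\,|b_j(s)|\succeq\rho(\tau)^p .
\]
The coefficients $c_1=s(0)$ and $c_{n+p}=s(n)$ have modulus $\preceq1$ by Lemma~\ref{lem:basic}. So the spline $s-c_1N_1-c_{n+p}N_{n+p}$ has norm $\preceq1$, and
\[
\rho(\tau)^p\preceq\max_m|c_m|\preceq1+\lambda_{\min}(M_{n,p})^{-1/2}\preceq\lambda_{\min}(M_{n,p})^{-1/2}.\qedhere
\]
\end{proof}

The estimate \eqref{eq:local} also locates the eigenvector. Put
\[
z_*:=\frac1{2+t_*},\qquad 2z_*=0.7745\ldots
\]

\begin{theorem}\label{th:loc}
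For every $\delta>0$ there are positive constants $\beta,\tau_0,p_1$, depending on $\delta$ and $\mathcal E$, with the following property. If $\eps\in\mathcal E$, $p\ge p_1$ and $n\ge\tau_0p$, then $\lambda_{\min}(M_{n,p})$ has a unit eigenvector $(c_m)$ such that
\[
\sum_{m\in I}c_m^2\le\e^{-\beta p},\qquad
I:=\bigl\{m:\ \bigl|\min\{m,\,n+p+1-m\}-2z_*p\bigr|\ge\delta p\bigr\}.
\]
\end{theorem}

\begin{proof}
Take the alternating eigenvector of Lemma~\ref{lem:basic}, and let $m\in I$ with $m\le(n+p+1)/2$. In \eqref{eq:local} we have $z_m=m/(2p)+O(1/p)$ if $m\le p+1$, and $z_m\ge1/2$ otherwise. So $\min\{z_m,1/2\}$ stays away from $z_*$.

The function $\phi(z)\Omega_\infty(t)\e^{-tz}$ is less than $3/2$ for large $t$, and it attains its maximum $\rho_*$ only at $(t_*,z_*)$. Define $R_\infty$ as in \eqref{eq:rho}. By compactness, $R_\infty(\min\{z_m,1/2\})\le\rho_*-2\eta$, for some $\eta>0$ depending only on $\delta$. By statement~3 of Lemma~\ref{lem:rho},
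\[
R_{\tau'}(z_m)\le R_{\tau'}(\min\{z_m,1/2\})\le\e^{a(\tau')}(\rho_*-2\eta)\le\rho_*-\eta,
\]
provided that $\tau_0$ and $p_1$ are large. The spline $s$ with coefficients $c_m$ satisfies $\|s\|^2=\lambda_{\min}(M_{n,p})\preceq\rho_*^{-2p}$. Summing the squares of \eqref{eq:local}, we get $\sum_{m\in I}c_m^2\le p^C(1-\eta/\rho_*)^{2p}$, and the result follows.
\end{proof}

\section{Conditioning}\label{sec:cond}

We can now determine the spectral condition number of the mass matrix.

\begin{theorem}\label{th:cond}
Under assumption \eqref{eq:ass}, there is a constant $C$, depending only on $\mathcal E$, such that
\[
\bigl|\log\kappa_2(M_{n,p})-2p\log\rho(n/p)\bigr|\le C\,(\log p+p/n).
\]
If moreover $n\ge p\log p$, then
\[
p^{-C}\rho_*^{2p}\le\kappa_2(M_{n,p})\le p^{C}\rho_*^{2p}.
\]
The same statements hold for $\overline M_{n,p}$.
\end{theorem}

\begin{proof}
By (P1) and Jensen's inequality,
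\[
\Bigl\|\sum c_mN_m\Bigr\|^2\le\sum c_m^2\int N_m\le(p+1)\sum c_m^2 .
\]
Every diagonal entry is at least $(\int N_m)^2/(p+1)$, which is $\succeq1$ by Lemma~\ref{lem:jumps}. So the maximal eigenvalue of either matrix is $\approx1$, and the first statement follows from Theorem~\ref{th:min}. If $n\ge p\log p$, Lemma~\ref{lem:rho} gives $a\le C/p$ and $\rho_*\le\rho(n/p)\le\rho_*(1+C/p)$. This gives the second statement.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:rho}, $a\tau\to2$ as $\tau\to0$. Therefore
\[
\rho(\tau)\ge\phi(\tau/2)\,\Omega_\tau(0)\ge a\tau\,\e^{1-\tau-a\tau/2}\longrightarrow2 .
\]
On the other hand, the bound $\kappa_2(M_{n,p})\le p^C4^p$ for $\eps=0$, which follows from \cite{SS}, and Theorem~\ref{th:cond} imply $\rho\le2$. Thus $\rho^2$ goes monotonically from the single-element rate $4$ to $\rho_*^2$.
\end{remark}

\begin{remark}
Since $\rho\ge\rho_*$, we have $\liminf\kappa_2(M_{n,p})^{1/p}\ge2.8699$ whenever both $n$ and $p$ tend to infinity. So neither $(\pi/2)^{2p}$ nor $\e^p$ is the asymptotic rate in any such regime. This does not conflict with the experiments of \cite{GDCQ}: the ratio $\rho_*^2/\e$ is only about $1.056$, and for moderate degrees a power of $p$ can hide it.
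\end{remark}

\section{Multi-dimensional linear elliptic differential problem}\label{sec:multi}

Let $d\ge1$, and let $\mathfrak a$ be a real bilinear form on $H_0^1((0,1)^d)$ such that
\begin{equation}\label{eq:form}
\mathfrak a(u,u)\ge\beta_0\|\nabla u\|^2,\qquad|\mathfrak a(u,v)|\le\beta_1\|\nabla u\|\,\|\nabla v\|,
\end{equation}
with $\beta_0>0$ and norms in $L_2$. This includes the problem $-\Delta u+\beta\cdot\nabla u+\gamma u=f$ of \cite{Roman}, with constant $\beta$ and $\gamma\ge0$. It also includes uniformly elliptic diffusion coefficients, and hence problems pulled back by a fixed bi-Lipschitz geometry map.

Let $A_{n,p}$ be the Galerkin matrix of $\mathfrak a$ in the basis
\[
N_{m_1}(nx_1)\cdots N_{m_d}(nx_d),\qquad 2\le m_i\le n+p-1 .
\]
In this section constants may also depend on $d$, $\beta_0$ and $\beta_1$. The normalized mass matrix is the $d$-th tensor power of $M_{n,p}$, so its condition number is $\approx\rho(n/p)^{2dp}$.

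\begin{theorem}\label{th:multi}
Under assumptions \eqref{eq:ass} and \eqref{eq:form},
\[
\Bigl|\log\kappa_2(A_{n,p})-\log\bigl(n^2+\rho(n/p)^{2dp}\bigr)\Bigr|\le C\,(\log p+p/n).
\]
If moreover $n\ge p\log p$, then
\[
p^{-C}\bigl(n^2+\rho_*^{2dp}\bigr)\le\kappa_2(A_{n,p})\le p^{C}\bigl(n^2+\rho_*^{2dp}\bigr).
\]
\end{theorem}

\begin{proof}
Let $K$ be the Galerkin matrix of the Laplacian, and write $A_{n,p}=K^{1/2}XK^{1/2}$. With $\re X=(X+X^T)/2$, assumption \eqref{eq:form} gives
\[
\|X\|\le\beta_1,\qquad\re X\ge\beta_0,\qquad\|X^{-1}\|\le1/\beta_0,\qquad\re X^{-1}\ge\beta_0/\beta_1^2 .
\]
Hence $\|A_{n,p}\|\asymp\|K\|$ and $\|A_{n,p}^{-1}\|\asymp\|K^{-1}\|$, and it is enough to study $K$. We dilate the cube to $(0,n)^d$, which multiplies $K$ by a scalar. Let $N_{\mathbf m}$ be the tensor-product basis functions, with $1\le m_i\le n+p$. Their supports $S_{\mathbf m}$ are boxes with sides between $1$ and $p+1$. Almost every point lies in $(p+1)^d$ of them.

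By Lemma~\ref{lem:basic}, on each element $E$ every tensor-product spline satisfies
\begin{equation}\label{eq:inv}
\|\nabla s\|_{L_2(E)}\preceq\|s\|_{L_2(E)} .
\end{equation}
Hence $\lambda_{\max}(K)\preceq1$ and, by Theorem~\ref{th:min}, $\lambda_{\min}(K)\preceq\rho(n/p)^{-2dp}$. The Poincar\'e inequality on $S_{\mathbf m}$ and Lemma~\ref{lem:jumps} show that the diagonal entries of $K$ are $\succeq1$. So $\lambda_{\max}(K)\approx1$.

Next consider the spline with coefficients
\[
c_{\mathbf m}=\prod_{i=1}^d\sin\frac{\pi(m_i-1)}{n+p-1}.
\]
It vanishes on the boundary, and $\|\mathbf c\|^2\ge(n/2)^d$. The coefficients that are active on one element differ by at most $Cp/n$. Subtracting a constant on each element and applying \eqref{eq:inv}, we get $\|\nabla s\|^2\preceq n^{d-2}$. Hence $\lambda_{\min}(K)\preceq n^{-2}$.

Conversely, let $s=\sum c_{\mathbf m}N_{\mathbf m}$ vanish on the boundary. For every index $\mathbf m$, including the boundary ones, let $\bar c_{\mathbf m}$ be the mean of $s$ on $S_{\mathbf m}$. Put $\bar s=\sum\bar c_{\mathbf m}N_{\mathbf m}$. By (P1),
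\[
|s-\bar s|^2\le\sum_{\mathbf m}N_{\mathbf m}\,|s-\bar c_{\mathbf m}|^2 .
\]
The Poincar\'e inequality on the boxes $S_{\mathbf m}$ then gives $\|s-\bar s\|\preceq\|\nabla s\|$. We apply Theorem~\ref{th:min} to the $d$-th tensor power of $\overline M_{n,p}$ and obtain
\[
\|\mathbf c-\bar{\mathbf c}\|\preceq\rho(n/p)^{dp}\,\|\nabla s\| .
\]
Moreover $\|\bar{\mathbf c}\|\preceq\|s\|\le n\|\nabla s\|$, by the Poincar\'e inequality on $(0,n)^d$. Altogether
\[
\lambda_{\min}(K)^{-1}\approx n^2+\rho(n/p)^{2dp},
\]
which proves the first statement. The second follows as in Theorem~\ref{th:cond}.
\end{proof}

\begin{remark}
For $n\ge p\log p$ and up to powers of $p$, the condition number does not change under mesh refinement until $n$ reaches $\rho_*^{dp}$, and it grows like $n^2$ from there on. This confirms the shape of the law observed in \cite{GDCQ}, with $\e$ replaced by $\rho_*^2$. In particular, the exponential factor coming from the degree adds to $n^2$ and does not multiply it.
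\end{remark}

\begin{thebibliography}{99}

\bibitem{BP} D. Bister, H. Prautzsch, A new approach to Tchebycheffian B-splines, in: \emph{Curves and Surfaces with Applications in CAGD}, Vanderbilt University Press, 1997, 387--394.

\bibitem{dB76} C. de Boor, Splines as linear combinations of B-splines. A survey, in: \emph{Approximation Theory II}, Academic Press, 1976, 1--47.

\bibitem{dB90} C. de Boor, The exact condition of the B-spline basis may be hard to determine, \emph{J. Approx. Theory} 60 (1990), 344--359.

\bibitem{GTD} K.P.S. Gahalaut, S.K. Tomar, C.C. Douglas, Condition number estimates for matrices arising in NURBS based isogeometric discretizations of elliptic partial differential equations, arXiv:1406.6808.

\bibitem{GMPSS} C. Garoni, C. Manni, F. Pelosi, S. Serra-Capizzano, H. Speleers, On the spectrum of stiffness matrices arising from isogeometric analysis, \emph{Numer. Math.} 127 (2014), 751--799.

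\bibitem{GDCQ} P. Gervasio, L. Ded\`e, O. Chanon, A. Quarteroni, A computational comparison between isogeometric analysis and spectral element methods: accuracy and spectral properties, \emph{J. Sci. Comput.} 83 (2020), article 18.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators II}, Springer, 1983.

\bibitem{KS} B.I. Kvasov, P. Sattayatham, GB-splines of arbitrary order, \emph{J. Comput. Appl. Math.} 104 (1999), 63--88.

\bibitem{Lyche} T. Lyche, A note on the condition numbers of the B-spline bases, \emph{J. Approx. Theory} 22 (1978), 202--205.

\bibitem{Roman} F. Roman, Complementary results for the spectral analysis of matrices in Galerkin methods with GB-splines, arXiv:1703.03953.

\bibitem{RMS} F. Roman, C. Manni, H. Speleers, Spectral analysis of matrices in Galerkin methods based on generalized B-splines with high smoothness, \emph{Numer. Math.} 135 (2017), 169--216.

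\bibitem{ST} E.B. Saff, V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{SS} K. Scherer, A.Yu. Shadrin, New upper bound for the B-spline basis condition number. II. A proof of de Boor's $2^k$-conjecture, \emph{J. Approx. Theory} 99 (1999), 217--229.

\bibitem{SSV} R.L. Schilling, R. Song, Z. Vondra\v cek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, 2012.

\bibitem{Sch} I.J. Schoenberg, \emph{Cardinal Spline Interpolation}, SIAM, 1973.

\bibitem{ZP} E. Zampieri, L.F. Pavarino, A numerical study of the spectral properties of isogeometric collocation matrices for acoustic wave problems, arXiv:2210.05289.

\bibitem{Zhong} Y. Zhong, An improvement on B-spline basis condition number, arXiv:2606.12270.

\end{thebibliography}

\end{document}
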